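# On the transfer of limit theorems from non-random to random thresholds without tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail estimators are computed above a random threshold, but are most easily analysed above a non-random one. For dependent or weighted data, the passage from one to the other is usually made by proving tightness in the threshold, which requires monotonicity, smoothness or entropy conditions on the statistic. We show that this step is unnecessary for thresholds of quantile type, such as a fixed number of order statistics or kernel-weighted quantiles. We assume that the data are stationary and β-mixing at a suitable rate, and that the exceedance counts obey a non-degenerate central limit theorem at non-random levels, for all intermediate sample lengths. We then prove a tail comparison inequality which holds uniformly over all sums of measurable functions of an observation and of the threshold. It implies that a stochastic expansion of such a sum which is valid at non-random thresholds is also valid at the random one, provided short stretches of the sum are negligible. This covers statistics that are not tight in the threshold, and it can fail for other thresholds arbitrarily close to an order statistic. We give applications to regularly varying time series, to a chi-squared test of tail homogeneity under serial dependence, and to kernel regression. A companion result for independent data removes Donsker conditions and Le Cam's discretisation when the plug-in is built from sample moments with a non-singular distribution.

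**Keywords** Absolute regularity · Average excess · Hill estimator · Kernel smoothing · Random threshold · Stochastic equicontinuity · Tail array sum · Tail homogeneity

**AMS Subject Classifications** 60F05 · 62G20 · 62G30 · 62G32

## 1 Introduction and motivation

Inference about large insurance claims, financial losses or floods rests on the few observations that exceed a high threshold, and that threshold is nearly always read off the data. Let $X_1,\dots,X_n$ have a common heavy-tailed distribution, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, and put

$$\widehat\gamma_n(u)=\frac{\sum_{i=1}^n\log(X_i/u)\,\mathbb 1_{\{X_i>u\}}}{\sum_{i=1}^n\mathbb 1_{\{X_i>u\}}}.$$

The tail index estimator of Hill (1975) is $\widehat\gamma_n(X_{n-k,n})$, where $k\to\infty$ and $k/n\to0$. At the population quantile $u_n$ of level $1-k/n$, the same expression is only a ratio of two sums. For independent data satisfying a second-order condition, Stupfler (2019) proved that

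$$\widehat\gamma_n(X_{n-k,n})=\widehat\gamma_n(u_n)+o_{\mathbb P}(k^{-1/2}),\tag{1}$$

along with analogues for average excesses of functions with a regularly varying derivative. Joint limit theorems for several such estimators then follow from the ordinary central limit theorem. He asked for versions of these results for time series and for kernel regression, and for a chi-squared test of equality of tail indices under serial dependence.

A more general question lies behind these. Let $T_n(u)$ be a sum of functions of the observations and of a threshold $u$, let $b_n$ be a non-random function, and let $\widehat u$ be the random threshold. Is it true that

$$T_n(u_n')-b_n(u_n')\xrightarrow{\mathbb P}0\ \text{ for all non-random }u_n'\text{ near }u_n\quad\Longrightarrow\quad T_n(\widehat u)-b_n(\widehat u)\xrightarrow{\mathbb P}0\ ?\tag{2}$$

If so, the analysis at non-random thresholds is all that is ever needed.

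For a general $\widehat u$, implication (2) is false. For an order statistic of an independent and identically distributed sample, one can condition on the threshold (see e.g. Bobbia et al. (2021)), but the exceedances are no longer conditionally independent under serial dependence or unequal weighting. The arguments we know of then use the particular form of the statistic, as in Hsing (1991), or prove tightness in $u$. The latter approach is followed by Drees (2000), Hoga (2018), Kulik et al. (2019) and Kulik and Soulier (2020). Drees and Knežević (2020) use it, with the theory of Drees and Rootzén (2010), to compare random and non-random thresholds for estimators of the spectral tail process. For regression with dependent data see Daouia et al. (2023), and for long memory see Scheffel et al. (2026).

The same difficulty arises whenever an estimated parameter is plugged into an average. The usual remedies are Donsker conditions (van der Vaart 1998, Lemma 19.24), Le Cam's discretisation (van der Vaart 1998, Section 5.7), sample splitting (Schick 1986) and stability conditions (Chen et al. 2022). Each of them either restricts the statistic or modifies the estimator.

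The objective of this paper is to show that (2) holds for the usual, unmodified thresholds, with no regularity in $u$ beyond measurability. We need a β-mixing rate, a non-degenerate central limit theorem for the exceedance counts at non-random levels, and negligibility of short stretches of the sum. The process $T_n$ need not be tight.

The reason is a counting argument. Only about $\sqrt k$ observations are close enough to $u_n$ to become $X_{n-k,n}$. Each is nearly independent of the observations far from it in time, so the statistic misbehaves at only $o(\sqrt k)$ of these candidates. A given candidate is selected only if exactly $k$ observations exceed it. This has probability $O(1/\sqrt k)$, even when most of the sample is known, and the two factors cancel. The last bound is of local limit type. We deduce it, up to a small error in total variation, from the ordinary central limit theorem applied to blocks of geometrically increasing lengths.

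Several ingredients are classical. Counting candidates is the idea of sample compression (Floyd and Warmuth 1995), which on its own multiplies the error probability by the number of candidates. Weighting a candidate by its selection probability underlies the exact distribution of regression quantiles (Koenker and Bassett 1978). Blocking and symmetrisation are used in the standard way.

The paper is organised as follows. Section 2 states the main results, Section 3 contains the applications, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Framework and main results

For each $n$, the data $\xi_1,\dots,\xi_n$ come from a strictly stationary sequence $(\xi_i)_{i\in\mathbb Z}$ in a Polish space $E$. Both the sequence and the space may depend on $n$. An observation may include covariates or several consecutive values of a time series. The effective sample size $k=k(n)\le n$ tends to infinity, the integer $d$ is fixed, and $|\cdot|$ is the Euclidean norm. All sets and functions are assumed measurable.

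For $\ell\ge0$, let $\beta_n(\ell)$ be the total variation distance between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i>\ell}$ and the product of their laws. Our mixing condition is:

$\mathcal M(\ell,r)$ The integers $\ell=\ell(n)\ge0$ and $r=r(n)\in[1,n]$ satisfy

$$\Big(\beta_n(\ell)+\frac{\ell k}{n}\Big)\log^2k\to0\qquad\text{and}\qquad\frac{n^2}{r^2}\,\beta_n(r)\to0.$$

For independent data one may take $\ell=0$ and $r=1$. If $\beta_n(\ell)=O(\ell^{-2})$ uniformly in $n$ and $k=O(n^{1-\delta})$ for some $\delta>0$, the condition holds for some $\ell$ and some $r=o(n/\sqrt k)$.

We next describe the thresholds. The definition isolates two features of a sample quantile: it is one of the observations, and it almost solves an estimating equation.

**Definition 1** An estimator $\widehat\theta_n\in\mathbb R^d$ is an *elemental threshold* if the conditions below hold for some maps $g_n:E^d\to\mathbb R^d$ and $\psi_n:E\times\mathbb R^d\to\mathbb R^d$, and some non-empty sets $\Theta_{n,M}\subset\mathbb R^d$ and $D_{n,M}\subset E$, indexed by $M\ge1$.

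**(E1)** Let $\Omega_{n,M}$ be the event that $\widehat\theta_n\in\Theta_{n,M}$, that $|\sum_{i=1}^n\psi_n(\xi_i,\widehat\theta_n)|\le M$, and that $\widehat\theta_n=g_n(\xi_{i_1},\dots,\xi_{i_d})$ for some observations $\xi_{i_1},\dots,\xi_{i_d}$ lying in $D_{n,M}$. Then $\lim_{M\to\infty}\liminf_n\mathbb P(\Omega_{n,M})=1$.

**(E2)** For each $M$, $n\mathbb P(\xi_0\in D_{n,M})=O(\sqrt k)$, and $\sup_{\theta\in\Theta_{n,M}}|\psi_n(\cdot,\theta)|\le\overline\psi_{n,M}$ for a function with $n\mathbb E\,\overline\psi_{n,M}(\xi_0)=O(k)$.

**(E3)** There is a positive definite matrix $\Sigma$ such that, for each $M$, all non-random $\theta_n\in\Theta_{n,M}$ and all $m=m(n)\le n$ with $mk/n\to\infty$,

$$\sqrt{\frac n{mk}}\,\sum_{i=1}^m\big[\psi_n(\xi_i,\theta_n)-\mathbb E\psi_n(\xi_0,\theta_n)\big]\xrightarrow{d}\mathcal N_d(0,\Sigma).$$

The basic example is $X_{n-k,n}$, for a sample without ties and with a continuous survival function $\overline F$. There $g_n(x)=x$, $\psi_n(x,u)=\mathbb 1_{\{x>u\}}-k/n$ and

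$$\Theta_{n,M}=D_{n,M}=\{u:|n\overline F(u)-k|\le M\sqrt k\}.$$

Condition (E2) is then immediate, and (E1) follows from (E3), as shown in the proof of Theorem 2. The only real assumption is thus a central limit theorem for exceedance counts at non-random levels.

**Definition 2** An *additive statistic* is a map $T(\theta)=\sum_{i=1}^nf_i(\xi_i,\theta)$, where $f_i:E\times\mathbb R^d\to\mathbb R^{\mathbb N}$. We write $\|\cdot\|\in[0,\infty]$ for the supremum norm on $\mathbb R^{\mathbb N}$. An *envelope on* $\Theta$ is a function $\overline f$ such that $\|f_i(\cdot,\theta)\|\le\overline f$ for all $i$ and all $\theta\in\Theta$. We put

$$\omega(\overline f)=\max_J\sum_{i\in J}\overline f(\xi_i),$$

where $J$ ranges over the intervals of $\{1,\dots,n\}$ of length at most $r$.

This includes real- and vector-valued sums, partial sum processes, and empirical processes indexed by countable classes. Our main result follows.

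**Theorem 1** *Let $\widehat\theta_n$ be an elemental threshold and assume $\mathcal M(\ell,r)$. For every $\varepsilon>0$ there are constants $M$, $C$ and $n_0$ with the following property. For all $n\ge n_0$, all $x>0$, every additive statistic $T$ with envelope $\overline f$ on $\Theta_{n,M}$, and every non-random map $b:\mathbb R^d\to\mathbb R^{\mathbb N}$,*

$$\mathbb P\big(\|T(\widehat\theta_n)-b(\widehat\theta_n)\|>31d\,x\big)\le\varepsilon+C\sup_{\theta\in\Theta_{n,M}}\mathbb P\big(\|T(\theta)-b(\theta)\|>x\big)+C\,\mathbb P\big(\omega(\overline f)>x\big).$$

The supremum is outside the probability, and the constants do not depend on the statistic. Implication (2) is a direct consequence.

**Corollary 1** *Work under the conditions of Theorem 1. Let $T_n$ be additive statistics with envelopes $\overline f_{n,M}$ on $\Theta_{n,M}$, and let $b_n$ be non-random maps. Suppose that, for each $M$, $\omega(\overline f_{n,M})=o_{\mathbb P}(1)$ and*

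$$\|T_n(\theta_n)-b_n(\theta_n)\|=o_{\mathbb P}(1)\quad\text{for all non-random }\theta_n\in\Theta_{n,M}.$$

*Then $\|T_n(\widehat\theta_n)-b_n(\widehat\theta_n)\|=o_{\mathbb P}(1)$. The same holds with $O_{\mathbb P}(1)$ in place of $o_{\mathbb P}(1)$ throughout.*

The condition on $\omega$ is of Lindeberg type. For independent data it says that the largest term of the envelope is negligible.

An argument based on tightness applies to every $\sqrt k$-consistent threshold, as does Theorem 3 in Stupfler (2019). The next result shows that Corollary 1 cannot be obtained in that way.

**Proposition 1** *Let the $X_i$ be independent with $\mathbb P(X_i>x)=1/x$ for $x\ge1$, and let $k/n\to0$. Let $O$ be a dense open subset of $(1,\infty)$ with $\mathbb P(X_1\in O)=1/2$, and put $T_n(u)=k^{-1}\sum_{i=1}^n\mathbb 1_{\{X_i/u\in O\}}$.*

*(i) We have $T_n(u)=1/2+O_{\mathbb P}(k^{-1/2})$ at every non-random $u=(n/k)(1+O(k^{-1/2}))$, and at $u=X_{n-k,n}$.*

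*(ii) For any $\varepsilon_n>0$ there is a random threshold $\widetilde u$ such that, almost surely, $|\widetilde u-X_{n-k,n}|<\varepsilon_n$ and $T_n(\widetilde u)=1$.*

Some version of each of the other assumptions is also needed. Each statistic below tends to $0$ at non-random thresholds and equals $1$ at $X_{n-k,n}$.

- *Additivity.* For the data of Proposition 1, take the indicator that exactly $k$ observations exceed $u$.
- *Negligibility.* For the same data, take $\sum_i\mathbb 1_{\{X_i=u\}}$.
- *Mixing.* Let $X_i=1/U_i$, where $U_i=(U_{i-1}+B_i)/2$ is the stationary, non-mixing autoregression with fair Bernoulli innovations (Andrews 1984). Take $k^{-1}$ times the number of $X_i>u$ such that $2^a/X_i-2^{a'}/u$ is an integer for some integers $a,a'\ge0$.

We now give sufficient conditions for Corollary 1 which cover time series and kernel smoothing together. For $1\le j\le d$, let $X_i^{(j)}\in\mathbb R$ and $w_i^{(j)}\in[0,1]$ be functions of $\xi_i$, possibly depending on $n$, and let $p_j=p_j(n)\to0$. Define the vector $\psi_n$ and the weighted quantiles $\widehat{\mathbf u}=(\widehat u_1,\dots,\widehat u_d)$ by

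$$\psi_n^{(j)}(\xi_i,\mathbf u)=w_i^{(j)}\big(\mathbb 1_{\{X_i^{(j)}>u_j\}}-p_j\big),\qquad\widehat u_j=\inf\Big\{u_j:\sum_{i=1}^n\psi_n^{(j)}(\xi_i,\mathbf u)\le0\Big\},$$

with $\widehat u_j=0$ if all the weights vanish. Unit weights give order statistics. Put

$$N_j(u)=n\mathbb E\big[w_0^{(j)}\mathbb 1_{\{X_0^{(j)}>u\}}\big],\qquad k_j=np_j\mathbb Ew_0^{(j)},\qquad\Theta_{n,M}=\prod_{j=1}^d\{u:|N_j(u)-k_j|\le M\sqrt k\},$$

and let $\mathbf u_n$ solve $N_j(u_{n,j})=k_j$ for all $j$.

$\mathcal Q(\Sigma)$ For each $j$, the variables $X_1^{(j)},\dots,X_n^{(j)}$ have a continuous distribution and are almost surely distinct, and $k_j/k$ is bounded away from $0$ and $\infty$. For each $j$ and $M$,

$$n\,\mathbb P\big(w_0^{(j)}>0,\ |N_j(X_0^{(j)})-k_j|\le M\sqrt k\big)=O(\sqrt k).\tag{3}$$

The limits $\Sigma_h=\lim_n(n/k)\,\mathbb E[\psi_n(\xi_0,\mathbf u_n)\psi_n(\xi_h,\mathbf u_n)^\top]$ exist, and $\Sigma=\sum_{h\in\mathbb Z}\Sigma_h$ is positive definite.

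Requirement (3) is automatic when the non-zero weights are bounded away from zero. The next condition is of the kind commonly used to prove central limit theorems at non-random thresholds (see Kulik and Soulier (2020)), up to a logarithmic factor.

$\mathcal S(G)$ There are integers $\ell\ge0$ and $s\to\infty$ such that $\ell\log^2k=O(s)$, $sk/n\to0$ and $(n/s)\beta_n(\ell)\to0$. The functions $G_n:E\to[0,\infty)$ satisfy $\mathbb EG_n(\xi_0)=O(k/n)$ and

$$\lim_{y\to\infty}\limsup_n\frac nk\,\mathbb E\big[G_n^2(\xi_0)\mathbb 1_{\{G_n(\xi_0)>y\}}\big]=0,\qquad\lim_{L\to\infty}\limsup_n\frac nk\sum_{h=L}^s\mathbb E\big[G_n(\xi_0)G_n(\xi_h)\big]=0.$$

This condition is preserved when $G_n$ is multiplied by a constant or increased by $k/n$.

**Theorem 2** *Assume $\mathcal Q(\Sigma)$ and $\mathcal S(G)$, and let $\phi_n:E\times\mathbb R^d\to\mathbb R$. Suppose that, for each $M$, we have $|\phi_n(\cdot,\mathbf u)|+|\psi_n(\cdot,\mathbf u)|\le G_n$ for all $\mathbf u\in\Theta_{n,M}$ when $n$ is large, and*

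$$\sup_{\mathbf u\in\Theta_{n,M}}\frac nk\,\mathbb E\big[\phi_n(\xi_0,\mathbf u)-\phi_n(\xi_0,\mathbf u_n)\big]^2\to0.\tag{4}$$

*Let $\mathbb G_n(\mathbf u)=k^{-1/2}\sum_{i=1}^n[\phi_n(\xi_i,\mathbf u)-\mathbb E\phi_n(\xi_0,\mathbf u)]$. Then $\mathbb G_n(\mathbf u_n)=O_{\mathbb P}(1)$ and*

$$\mathbb G_n(\widehat{\mathbf u})=\mathbb G_n(\mathbf u_n)+o_{\mathbb P}(1).$$

Thus mean-square continuity at $\mathbf u_n$ replaces all entropy conditions.

We close this section with estimators that solve a Lipschitz estimating equation. These are not observations, so the counting argument is replaced by a bound on their conditional density. We treat independent data only, and no envelope is needed.

**Theorem 3** *Let the $\xi_i$ be independent with law $P_n$. Let $\Psi_n(\theta)=\sum_{i=1}^n\psi_n(\xi_i,\theta)$ for some $\psi_n:E\times\mathbb R^d\to\mathbb R^d$, and let $\Theta_{n,M}$ be the ball of radius $M/\sqrt k$ around a non-random point $\theta_n^0$. Assume that:*

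*(i) $\widehat\theta_n-\theta_n^0=O_{\mathbb P}(k^{-1/2})$ and $\mathbb P(\Psi_n(\widehat\theta_n)=0)\to1$;*

*(ii) for each $M$, $\Psi_n$ has a Lipschitz constant on $\Theta_{n,M}$ that is $O_{\mathbb P}(k)$;*

*(iii) there are an integer $q$, a constant $c>0$ and probability measures $Q_n$ on $E^q$ with $P_n^{\otimes q}\ge c(k/n)Q_n$, under which $\sum_{i=1}^q\psi_n(\xi_i,\theta)$ has a Lebesgue density bounded by $1/c$, for each $M$, all large $n$ and all $\theta\in\Theta_{n,M}$.*

*Then for every $\varepsilon>0$ there are $M$, $C$ and $n_0$ such that, for all $n\ge n_0$, all $x>0$, every additive statistic $T$ and every non-random map $b$,*

$$\mathbb P\big(\|T(\widehat\theta_n)-b(\widehat\theta_n)\|>5x\big)\le\varepsilon+C\sup_{\theta\in\Theta_{n,M}}\mathbb P\big(\|T(\theta)-b(\theta)\|>x\big).$$

## 3 Applications

### 3.1 Tail array sums of regularly varying time series

Let $(X_i)$ be a stationary, regularly varying sequence of random vectors. This means that, for each $h\ge0$, the law of $(X_0,\dots,X_h)/u$ given $|X_0|>u$ converges weakly as $u\to\infty$ to that of a vector $(Y_0,\dots,Y_h)$, with $|Y_0|$ Pareto distributed. The variable $|Y_0|$ is then independent of $(Y_0,\dots,Y_h)/|Y_0|$ (Basrak and Segers 2009).

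Fix $\tau\ge0$, and put $\xi_i=(X_i,\dots,X_{i+\tau})$ and $\mathbf Y=(Y_0,\dots,Y_\tau)$. Extremograms, runs estimators and estimators of the law of $\mathbf Y$ are of the form

$$\widehat\mu_n(u)=\frac{\sum_{i=1}^n\phi(\xi_i/u)\mathbb 1_{\{|X_i|>u\}}}{\sum_{i=1}^n\mathbb 1_{\{|X_i|>u\}}},\qquad\text{with target}\quad\mu(u)=\mathbb E\big[\phi(\xi_0/u)\,\big|\,|X_0|>u\big].$$

Let $u_n$ be the quantile of $|X_0|$ at level $1-k/n$, and let $\widehat u$ be the $(k+1)$th largest of $|X_1|,\dots,|X_n|$.

**Corollary 2** *Suppose that the $|X_i|$ have a continuous distribution and no ties, and that $\mathcal S(G)$ holds with $G_n(\xi_0)=\mathbb 1_{\{|X_0|>u_n/2\}}$. Let $\phi$ be bounded, and assume one of the following:*

*(a) $\phi$ is almost surely continuous at $\mathbf Y$;*

*(b) the law of $\xi_0/u$ given $|X_0|>u$ converges to that of $\mathbf Y$ in total variation.*

*Then*

$$\widehat\mu_n(\widehat u)-\mu(\widehat u)=\widehat\mu_n(u_n)-\mu(u_n)+o_{\mathbb P}(k^{-1/2}).\tag{5}$$

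If also $\sqrt k\,(\mu(u_n')-\mu(u_n))\to0$ whenever $u_n'/u_n\to1$, then (5) becomes $\widehat\mu_n(\widehat u)=\widehat\mu_n(u_n)+o_{\mathbb P}(k^{-1/2})$, the exact analogue of (1). The dilations of $\phi$ are not required to be ordered, to form a Vapnik–Chervonenkis class or to have a finite entropy integral. In case (b), $\phi$ may be the indicator of any Borel set.

### 3.2 Joint convergence of marginal Hill estimators under serial dependence

Let $\xi_i=(X_i^{(1)},\dots,X_i^{(d)})$ be stationary, with continuous marginal survival functions $\overline F_j$, tail quantile functions $U_j$, and no ties within a margin. We assume the usual second-order condition on each margin:

$\mathcal C_2(\gamma_j,\rho_j,A_j)$ There are $\gamma_j>0$, $\rho_j\le0$ and a function $A_j\to0$ of constant sign such that

$$\lim_{t\to\infty}\frac1{A_j(t)}\Big[\frac{U_j(tx)}{U_j(t)}-x^{\gamma_j}\Big]=x^{\gamma_j}\int_1^xv^{\rho_j-1}\,dv\qquad\text{for all }x>0.$$

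We also assume that the lagged tail copulas

$$R_{j,l,h}(x,y)=\lim_{t\to\infty}t\,\mathbb P\big(\overline F_j(X_0^{(j)})\le x/t,\ \overline F_l(X_h^{(l)})\le y/t\big)$$

exist for all $j$, $l$, $h$ and $x,y>0$. Let $\widehat\gamma_j$ be the Hill estimator of margin $j$, and let $u_{n,j}=U_j(n/k)$.

**Corollary 3** *In this setting, suppose that $\sqrt kA_j(n/k)\to\lambda_j\in\mathbb R$ for each $j$, that the matrix with entries $\Sigma_{j,l}=\sum_{h\in\mathbb Z}R_{j,l,h}(1,1)$ is positive definite, and that $\mathcal S(G)$ holds with*

$$G_n(\xi_0)=\sum_{j=1}^d\big[1+\log(2X_0^{(j)}/u_{n,j})\big]\mathbb 1_{\{X_0^{(j)}>u_{n,j}/2\}}.$$

*(i) Relationship (1) holds for each margin, and $\sqrt k(\widehat\gamma_j-\gamma_j)_{1\le j\le d}$ converges to a Gaussian vector with means $\lambda_j/(1-\rho_j)$ and covariances $\gamma_j\gamma_l\Sigma_{j,l}$.*

*(ii) Let $d\ge2$. Let $\mathbf C_a$ be the vector of the numbers of exceedances of the $X_{n-k,n}^{(j)}$ in the $a$th block of $s$ consecutive observations. Put $\widehat\Sigma=k^{-1}\sum_{a\le n/s}\mathbf C_a\mathbf C_a^\top$, $\mathbf L=(\log\widehat\gamma_j)_{1\le j\le d}$ and*

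$$\Lambda_n=k\min_{c\in\mathbb R}\,(\mathbf L-c\mathbf 1)^\top\widehat\Sigma^{-1}(\mathbf L-c\mathbf 1).$$

*If the $\gamma_j$ are equal and all $\lambda_j=0$, then $\Lambda_n\xrightarrow{d}\chi^2_{d-1}$. If the $\gamma_j$ are not all equal, then $\Lambda_n\xrightarrow{\mathbb P}\infty$.*

Part (ii) provides a chi-squared statistic of the kind requested in Stupfler (2019). Part (i) is close to Proposition 3 in Hoga (2018). For the Hill estimator, monotonicity arguments are also available, and we include this case to show how little remains to be done once Theorem 2 is known.

### 3.3 Kernel-weighted average excesses

Let $(Z_i,X_i)$ be independent and identically distributed covariate–response pairs, with $X_i$ continuously distributed. Let $w_i=w_n(Z_i)\in[0,1]$ vanish when $Z_i$ is outside a ball that shrinks to a point $z$. Assume that, for large $x$ and for $z'$ near $z$, the conditional survival function $\overline F(x|z')$ is positive and has a density $f(x|z')$, with

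$$\frac{xf(x|z')}{\overline F(x|z')}\to\frac1\gamma\in(0,\infty)\qquad\text{as }(x,z')\to(\infty,z).\tag{6}$$

We use the notation of Theorem 2 with $d=1$ and $k=np\,\mathbb Ew_0$, and put

$$\widehat\mu_n(u)=\frac{\sum_{i=1}^nw_i\phi(X_i/u)\mathbb 1_{\{X_i>u\}}}{\sum_{i=1}^nw_i\mathbb 1_{\{X_i>u\}}},\qquad\mu_n(u)=\frac{\mathbb E[w_0\phi(X_0/u)\mathbb 1_{\{X_0>u\}}]}{\mathbb E[w_0\mathbb 1_{\{X_0>u\}}]}.$$

**Corollary 4** *In this setting, suppose that $p\to0$, $k\to\infty$, $u_n\to\infty$ and $\mathbb P(w_0>0,X_0>u_n)=O(k/n)$. Let $|\phi(x)|\le Cx^a$ on $(1,\infty)$, where $0\le2a\gamma<1$. Then*

$$\widehat\mu_n(\widehat u)-\mu_n(\widehat u)=\widehat\mu_n(u_n)-\mu_n(u_n)+o_{\mathbb P}(k^{-1/2}).$$

The choice $\phi=\log$ gives the kernel Hill estimator above a kernel quantile, and powers give conditional tail moments relative to the threshold. The moment restriction is the one in Theorem 1 of Stupfler (2019), but $\phi$ need only be measurable. The smoothing and tail biases are both contained in the non-random function $\mu_n$.

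### 3.4 Plugging in moment estimators

Our last application is not specific to extremes. Let the $\xi_i$ be independent with a fixed law, and let $y(\xi_0)\in\mathbb R^d$ be square integrable. Consider

$$\widetilde\vartheta_n=\Phi\Big(\frac1n\sum_{i=1}^ny(\xi_i)\Big),\qquad\vartheta_0=\Phi(\mathbb Ey(\xi_0)),$$

where the vector-valued map $\Phi$ is Lipschitz near $\mathbb Ey(\xi_0)$.

**Corollary 5** *Suppose that, for some $q$, the law of $y(\xi_1)+\dots+y(\xi_q)$ has a non-zero absolutely continuous part. Let $\phi$ and $b$ be vector-valued functions such that*

$$\frac1{\sqrt n}\sum_{i=1}^n\big[\phi(\xi_i,\vartheta_n)-\phi(\xi_i,\vartheta_0)\big]=\sqrt n\,b(\vartheta_n)+o_{\mathbb P}(1)\tag{7}$$

*for all non-random $\vartheta_n=\vartheta_0+O(n^{-1/2})$. Then (7) also holds with $\widetilde\vartheta_n$ in place of $\vartheta_n$.*

If $\vartheta\mapsto\phi(\xi_0,\vartheta)$ is mean-square continuous at $\vartheta_0$, then (7) holds with $b(\vartheta)=\mathbb E[\phi(\xi_0,\vartheta)-\phi(\xi_0,\vartheta_0)]$, by Chebyshev's inequality. For these plug-ins, the Donsker condition in Lemma 19.24 of van der Vaart (1998) can therefore be dropped. With $b$ linear in $\vartheta-\vartheta_0$, (7) is the condition under which one-step estimators are analysed after discretising the preliminary estimator (van der Vaart 1998, Section 5.7). Corollary 5 shows that $\widetilde\vartheta_n$ can be used without discretisation.

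## 4 Conclusion and discussion

The relationship between randomly and non-randomly thresholded sums does not depend on the smoothness of the summands. Under the conditions of Theorem 1, it is a property of the threshold, which can be checked once and then used for every additive statistic whose short stretches are negligible.

Our results have limits. They concern the stochastic part of an expansion, so the non-random function $b_n$ must still be analysed, typically through a second-order condition. The number $d$ of thresholds is fixed, and $k$ is not chosen from the data. Positive definiteness in (E3) excludes asymptotically perfectly dependent margins thresholded at the same level. Finally, the couplings in our proofs use β-mixing, and we do not know whether Theorem 1 holds under strong mixing alone.

## Appendix: Proofs

We write $\xi_J=(\xi_i)_{i\in J}$ and $\beta=\beta_n$. All arguments remain valid along subsequences of $n$. We use three published results.

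**(B)** (Berbee 1979.) Let $V,W$ take values in Polish spaces, and let $\delta$ be the total variation distance between their joint law and the product of their laws. On an extended probability space there is a copy $V^*$ of $V$, independent of $W$, with $\mathbb P(V^*\ne V)=\delta$.

**(Es)** (Esseen 1966; Tao and Vu 2006, Lemma 7.17.) If a random vector $S\in\mathbb R^d$ has characteristic function $\varphi$, then for all $R,t_0>0$,

$$\sup_y\mathbb P(|S-y|\le R)\le C_d\,(R+1/t_0)^d\int_{|t|\le t_0}|\varphi(t)|\,dt.$$

**(BC)** (Bobkov and Chistyakov 2014.) A sum of $\nu$ independent random vectors in $\mathbb R^d$ with densities bounded by $B$ has a density bounded by $B(e/\nu)^{d/2}$.

We also use the following consequence of the definition of $\beta$.

**(D)** Let $I_0,\dots,I_{K+1}$ be successive intervals, separated by gaps of at least $\ell$ indices; the two outer ones may be empty. The law of $(\xi_{I_0\cup I_{K+1}},\xi_{I_1},\dots,\xi_{I_K})$ is within $(K+2)\beta(\ell)$ of the product of its $K+1$ marginal laws.

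To see this, cut at each of the $K+1$ gaps and then rejoin the two outer intervals.

### A.1 A local bound

**Lemma 1** *Assume (E3), and fix $M$, $R>0$ and $\kappa\in(0,1)$. There is a constant $C_0$ such that, for large $n$, there are lengths $m_1,\dots,m_K$ with $K=O(\log^2k)$ and $\sum_am_a\le\kappa n$ having the following property. If $\theta\in\Theta_{n,M}$ and $S_1,\dots,S_K$ are independent, with $S_a$ distributed as $\sum_{i=1}^{m_a}\psi_n(\xi_i,\theta)$, then*

$$\sup_y\mathbb P(|S_1+\dots+S_K-y|\le R)\le C_0k^{-d/2}.$$

*Proof.* Let $\varphi_{m,\theta}$ be the characteristic function of $\sum_{i=1}^m\psi_n(\xi_i,\theta)$. Choose $a_0$ so that $\exp(-t^\top\Sigma t/2)\le4^{-d}/2$ for $|t|\ge a_0$. We claim that there is $c_0\ge1$ such that, for all large $n$,

$$|\varphi_{m,\theta}(t)|\le4^{-d}\quad\text{if}\quad\theta\in\Theta_{n,M},\quad\frac{c_0n}k\le m\le n,\quad a_0\le|t|\sqrt{\frac{mk}n}\le2a_0.\tag{8}$$

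Otherwise (8) would fail along a subsequence on which $mk/n\to\infty$. Completing this subsequence with $m=n$ and arbitrary points of $\Theta_{n,M}$ would contradict (E3), because weak convergence implies locally uniform convergence of characteristic functions.

Let $L$ be the largest integer with $4^L\lceil c_0n/k\rceil\le\kappa n/2$. Then $L\ge0$ for large $n$, and $L=O(\log k)$. For $0\le j\le L$, use the length $4^j\lceil c_0n/k\rceil$ exactly $L-j+1$ times. This gives $K=O(\log^2k)$ lengths, whose sum is at most $(\kappa n/2)\sum_{a\ge0}(a+1)4^{-a}\le\kappa n$.

Put $\sigma_j=2^j(\lceil c_0n/k\rceil k/n)^{1/2}$, so that $\sigma_0^2\le c_0+1$ and $\sigma_L^2>\kappa k/8$. By (8), the characteristic function $\varphi$ of $S_1+\dots+S_K$ satisfies

$$|\varphi(t)|\le4^{-d(L-j+1)}\qquad\text{for }a_0/\sigma_j\le|t|\le2a_0/\sigma_j.$$

These annuli cover $\{a_0/\sigma_L\le|t|\le2a_0/\sigma_0\}$. With $V_d$ the volume of the unit ball,

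$$\int_{|t|\le2a_0/\sigma_0}|\varphi(t)|\,dt\le V_d\Big(\frac{2a_0}{\sigma_L}\Big)^d\Big[1+\sum_{a\ge0}2^{ad}4^{-d(a+1)}\Big]=O(k^{-d/2}).$$

Apply (Es) with $t_0=2a_0/\sqrt{c_0+1}$. ∎

### A.2 Proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** Choose $M$ so that $\mathbb P(\Omega_{n,M}^c)\le\varepsilon/4$ for large $n$. Write $\Theta=\Theta_{n,M}$, $D=D_{n,M}$, $\omega=\omega(\overline f)$ and $I=\{1,\dots,n\}$, and put

$$\eta=\sup_{\theta\in\Theta}\mathbb P(\|T(\theta)-b(\theta)\|>x)+\mathbb P(\omega>x).$$

No constant or $o(1)$ term below depends on $T$, $b$, $\overline f$ or $x$.

Let $\xi'$ be an independent copy of the sample, and define $T'$ and $\omega'$ from it. For $J\subset I$, put

$$\Delta_J(\theta)=\sum_{i\in J}\big[f_i(\xi_i,\theta)-f_i(\xi_i',\theta)\big].$$

For an interval $J$, let $J^\circ$ be the set of indices in $I$ at distance more than $r$ from $J$.

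*Step 1: intervals at non-random thresholds.* We show that, for every interval $J$ and every $\theta\in\Theta$,

$$\mathbb P(\|\Delta_J(\theta)\|>6x)\le4\eta+12\beta(r).\tag{9}$$

The set $I\setminus(J\cup J^\circ)$ consists of at most two intervals of length at most $r$. Hence

$$\|\Delta_J(\theta)+\Delta_{J^\circ}(\theta)\|\le\|T(\theta)-b(\theta)\|+\|T'(\theta)-b(\theta)\|+2\omega+2\omega',$$

which exceeds $6x$ with probability at most $2\eta$.

By (D), applied to both samples, the law of $(\Delta_J(\theta),\Delta_{J^\circ}(\theta))$ is within $6\beta(r)$ of the law of an independent pair $(V,W)$ with the same marginals. The variable $V$ is symmetric, and $\|V\|\le\max(\|W+V\|,\|W-V\|)$. Therefore

$$\mathbb P(\|V\|>6x)\le2\,\mathbb P(\|V+W\|>6x)\le2(2\eta+6\beta(r)),$$

which is (9).

*Step 2: few candidates are bad.* Partition $I$ into consecutive *cells* of length $r$, the last one possibly shorter. Also partition $I$ into $d+2$ consecutive *folds* of length at least $\lfloor n/(d+2)\rfloor$.

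Given $\mathbf i=(i_1,\dots,i_d)\in I^d$, delete the cells containing some $i_j$, together with their neighbouring cells, and cut what remains at the fold boundaries. At most $3d$ cells are deleted. We are left with a family $\mathcal J(\mathbf i)$ of at most $2d+2$ intervals. Each $J\in\mathcal J(\mathbf i)$ lies within one fold, and $i_1,\dots,i_d\in J^\circ$. As $\mathbf i$ varies, at most $(\lceil n/r\rceil+d+2)^2$ different intervals occur.

Call $\mathbf i$ a *candidate* if $\xi_{i_1},\dots,\xi_{i_d}\in D$ and $\theta_{\mathbf i}:=g_n(\xi_{i_1},\dots,\xi_{i_d})\in\Theta$. Call a pair $(\mathbf i,J)$, with $J\in\mathcal J(\mathbf i)$, *bad* if $\mathbf i$ is a candidate and $\|\Delta_J(\theta_{\mathbf i})\|>6x$. Let $N$ be the number of bad pairs.

An index $i\in I$ is a *visit* if $\xi_i\in D$. By (E2) and Markov's inequality, there is $C_1$ such that the number of visits exceeds $v=C_1\sqrt k$ with probability at most $\varepsilon/4$.

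For each interval $J$ that occurs, (D) and (B) provide a copy $\xi_J^*$ of $\xi_J$, independent of $\xi_{J^\circ}$, with $\mathbb P(\xi_J^*\ne\xi_J)\le3\beta(r)$. We take $\xi'$ to be independent of this whole construction. Define $\Delta_J^*$ by using $\xi_J^*$ in place of $\xi_J$. Let $N^*$ count the pairs $(\mathbf i,J)$, with $J\in\mathcal J(\mathbf i)$, for which:

- $\mathbf i$ is a candidate and $J^\circ$ contains at most $v$ visits;
- $\|\Delta_J^*(\theta_{\mathbf i})\|>6x$.

By $\mathcal M(\ell,r)$, $\mathbb P(N\ne N^*)\le\varepsilon/4+o(1)$.

The first requirement and the value $\theta_{\mathbf i}$ are determined by $\xi_{J^\circ}$. When the first holds, the second has conditional probability at most $4\eta+12\beta(r)$ given $\xi_{J^\circ}$, by (9). Moreover, $J^\circ$ is the union of an initial and a final segment of $I$. The first requirement thus forces each $i_j$ to be among the first $v$ or the last $v$ visits, so at most $(2d+2)(2v)^d$ pairs satisfy it. It follows that

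$$\mathbb EN^*\le(2d+2)(2v)^d\,(4\eta+12\beta(r)).$$

Hence there is a constant $C_2$ such that, for each fixed $\delta>0$,

$$\mathbb P(N>\delta k^{d/2})\le\varepsilon/4+C_2\eta/\delta+o(1).\tag{10}$$

*Step 3: a bad candidate is unlikely to be selected.* Apply Lemma 1 with $R=M+1$ and $\kappa=1/(2d+4)$, and set $\delta=\varepsilon/(4(d+2)C_0)$.

Fix a fold $H$. Inside it, place successive blocks of lengths $m_1,\dots,m_K$, with a gap of $\ell$ indices before each block and after the last. These fit for large $n$, since $(K+1)\ell=o(n)$. Let $B$ be the union of the blocks, and let $I_H$ be the set of indices in $I$ that lie in no block and no gap. By (E2) and $\mathcal M(\ell,r)$,

$$\mathbb P\Big(\sum_{i\text{ in a gap}}\overline\psi_{n,M}(\xi_i)>1\Big)=O\big((K+1)\ell k/n\big)=o(1).\tag{11}$$

Let $\mathcal B_H\subset\Theta$ be the set of values $\theta_{\mathbf i}$ over all bad pairs $(\mathbf i,J)$ such that neither $\mathbf i$ nor $J$ meets $H$. It has at most $N$ elements, and it is determined by $(\xi_{I_H},\xi')$. Consider the event

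$$\mathcal A_H=\Big\{\#\mathcal B_H\le\delta k^{d/2},\ \text{and}\ \Big|\sum_{i\in B\cup I_H}\psi_n(\xi_i,\theta)\Big|\le M+1\ \text{for some }\theta\in\mathcal B_H\Big\}.$$

By (D), its probability changes by at most $(K+2)\beta(\ell)=o(1)$ if the blocks are made independent of one another and of $(\xi_{I_H},\xi')$. After this change, condition on $(\xi_{I_H},\xi')$ and apply Lemma 1 to each element of $\mathcal B_H$. This gives

$$\mathbb P(\mathcal A_H)\le\delta k^{d/2}\cdot C_0k^{-d/2}+o(1)=\frac{\varepsilon}{4(d+2)}+o(1).\tag{12}$$

*Step 4: conclusion.* By (10)–(12), outside an event of probability at most $3\varepsilon/4+C_2\eta/\delta+o(1)$, all of the following hold: $\Omega_{n,M}$ occurs, $N\le\delta k^{d/2}$, the sum in (11) is at most $1$ in every fold, and no $\mathcal A_H$ occurs.

On this event, choose a candidate $\mathbf i$ with $\theta_{\mathbf i}=\widehat\theta_n$. Suppose that $(\mathbf i,J)$ is bad for some $J$. Together, $\mathbf i$ and $J$ meet at most $d+1$ folds, so $\widehat\theta_n\in\mathcal B_H$ for some fold $H$. The estimating equation in (E1) then implies $\mathcal A_H$, a contradiction. Consequently

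$$\|T(\widehat\theta_n)-T'(\widehat\theta_n)\|\le(2d+2)\,6x+3d(\omega+\omega').$$

Finally, $\xi'$ is independent of $\widehat\theta_n$, so

$$\mathbb P\big(\widehat\theta_n\in\Theta,\ \|T'(\widehat\theta_n)-b(\widehat\theta_n)\|>x\big)\le\eta.$$

Outside a further event of probability at most $3\eta$, we obtain

$$\|T(\widehat\theta_n)-b(\widehat\theta_n)\|\le(18d+13)x\le31d\,x.$$

Take $C=3+C_2/\delta$, and take $n_0$ so large that the $o(1)$ terms sum to at most $\varepsilon/4$. ∎

**Proof of Corollary 1.** Convergence in probability along every sequence $\theta_n\in\Theta_{n,M}$ implies that the supremum in Theorem 1 tends to zero for each $x>0$. Let $n\to\infty$ and then $\varepsilon\to0$. For the $O_{\mathbb P}(1)$ version, apply the same argument with an arbitrary sequence $x=x_n\to\infty$. ∎

**Proof of Proposition 1.** For non-random $u\ge1$, $kT_n(u)$ is binomial with parameters $n$ and $1/(2u)$. The $k$ relative excesses over $X_{n-k,n}$ are distributed as the order statistics of a standard Pareto sample, so $kT_n(X_{n-k,n})$ is binomial with parameters $k$ and $1/2$. This gives (i).

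For each of the $k$ largest $X_i$, the set of $u\in(X_{n-k,n},X_{n-k+1,n})$ with $X_i/u\in O$ is open and dense in that interval. So is the intersection of these $k$ sets. Let $\widetilde u$ be the first rational number, in a fixed enumeration, that lies in this intersection and within $\varepsilon_n$ of $X_{n-k,n}$. This gives (ii). ∎

### A.3 Proof of Theorem 2

The next lemma is a standard blocking argument. We include it because we need all intermediate sample lengths.

**Lemma 2** *Assume $\mathcal S(G)$, and put $\pi_n=k/n$ and $\Gamma=\sum_{i=1}^sG_n(\xi_i)$.*

*(i) We have $\mathbb E\Gamma^2=O(s\pi_n)$ and $\lim_{z\to\infty}\limsup_n\mathbb E[\Gamma^2\mathbb 1_{\{\Gamma>z\}}]/(s\pi_n)=0$.*

*(ii) Let $\chi_n$ be vector-valued, with $|\chi_n|\le CG_n$ and $\pi_n^{-1}\mathbb E[\chi_n(\xi_0)\chi_n(\xi_h)^\top]\to V_h$ for all $h\in\mathbb Z$. Then $V=\sum_hV_h$ converges absolutely and, whenever $m\le n$ and $m\pi_n\to\infty$,*

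$$(m\pi_n)^{-1/2}\sum_{i=1}^m[\chi_n(\xi_i)-\mathbb E\chi_n(\xi_0)]\xrightarrow{d}\mathcal N(0,V).$$

*(iii) Condition $\mathcal M(\ell,r)$ holds for some $r$ for which $\omega(G_n)=o_{\mathbb P}(\sqrt k)$.*

*Proof.* (i) Write $G^{(i)}=G_n(\xi_i)$. The assumptions give $\mathbb E[(G^{(0)})^2]=O(\pi_n)$. Using the Cauchy–Schwarz inequality for small lags, we get $\sum_{h=0}^s\mathbb E[G^{(0)}G^{(h)}]=O(\pi_n)$. Thus

$$\mathbb E\Big(\sum_{i=1}^aG^{(i)}\Big)^2=O(a\pi_n)\qquad\text{uniformly in }a\le s.\tag{13}$$

Next,

$$\Gamma^2\le2L\sum_i(G^{(i)})^2+\sum_{|i-j|\ge L}G^{(i)}G^{(j)},\qquad(G^{(i)})^2\mathbb 1_{\{\Gamma>z\}}\le(G^{(i)})^2\mathbb 1_{\{G^{(i)}>y\}}+\frac yz\,G^{(i)}\Gamma.$$

Combine these bounds, take expectations and divide by $s\pi_n$. Then let $n$, $z$, $y$ and $L$ tend to infinity, in that order.

(ii) Absolute convergence follows from Fatou's lemma. Split $\{1,\dots,m\}$ into $\lfloor m/s\rfloor\to\infty$ periods of length $s$ and a remainder. Split each period into a big block of length $s-\ell$ and a small block of length $\ell=o(s)$. Each of the two families of blocks can be replaced by independent copies at a total variation cost of at most $(n/s)\beta(\ell)\to0$.

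By (13), the small blocks and the remainder then have variances $O(m\ell\pi_n/s)$ and $O(s\pi_n)$, and both are $o(m\pi_n)$. The sum over one big block has mean $O(s\pi_n)\to0$. Its second moment matrix, divided by $s\pi_n$, tends to $V$, because large lags are uniformly negligible under $\mathcal S(G)$. Lindeberg's condition follows from (i), since $m\pi_n\to\infty$.

(iii) We have $\ell\pi_n\log^2k=O(s\pi_n)\to0$ and $k\beta(\ell)=s\pi_n(n/s)\beta(\ell)\to0$. Choose $\varepsilon_n\to0$ with $\varepsilon_n\sqrt k\ge1$ and $k\beta(\ell)/\varepsilon_n^2\to0$, and put $r=\lceil\varepsilon_nn/\sqrt k\rceil$. For large $n$ we have $r\ge n/k\ge s\ge\ell$, so $\mathcal M(\ell,r)$ holds. Also, $r\pi_n=o(\sqrt k)$.

Cover $\{1,\dots,n\}$ by consecutive blocks of length $s$. Replace the sums of $G_n$ over the odd-numbered blocks by independent copies of $\Gamma$, and collect these into $O(n/r)$ consecutive groups of at most $\lceil r/s\rceil$ terms, all but the last being full. Do the same for the even-numbered blocks. An interval of length $r$ meets at most two groups of each kind. It therefore suffices to show that the largest group sum is $o_{\mathbb P}(\sqrt k)$.

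Fix $\delta>0$. By (i), no copy of $\Gamma$ exceeds $\delta\sqrt k$, with probability tending to one. After truncation at that level, a group sum has mean $O(r\pi_n)=o(\sqrt k)$ and fourth central moment $O(\delta^2kr\pi_n+r^2\pi_n^2)$. The probability that some truncated group sum exceeds $x\sqrt k$ is thus $O((\delta^2+r/n)/x^4)$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 2.** We check that $\widehat{\mathbf u}$ is elemental. Let $g_n$ return, as its $j$th coordinate, the $j$th response of its $j$th argument. Let $D_{n,M}$ be the union over $j$ of the sets in (3). Then (E2) holds with $\overline\psi_{n,M}=G_n$.

For $\mathbf u\in\Theta_{n,M}$,

$$\frac nk\,\mathbb E|\psi_n(\xi_0,\mathbf u)-\psi_n(\xi_0,\mathbf u_n)|^2\le\frac1k\sum_{j=1}^d|N_j(u_j)-k_j|\le\frac{dM}{\sqrt k}.$$

The limits $\Sigma_h$ are therefore the same along every sequence in $\Theta_{n,M}$, and Lemma 2(ii) gives (E3).

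For large $n$, choose $u_j^-<u_j^+$ with $N_j(u_j^\pm)=k_j\mp M\sqrt k$. The sum $\sum_i\psi_n^{(j)}(\xi_i,\mathbf u^\pm)$ has mean $\mp M\sqrt k$. By (E3), it is positive at $\mathbf u^-$ and negative at $\mathbf u^+$ for every $j$, with a limiting probability that tends to one as $M\to\infty$. As a function of $u_j$, the sum is a right-continuous, non-increasing step function. Its jumps have size at most $1$ and occur at responses with positive weight. On the above event, $\widehat u_j$ is thus such a response, it lies in $[u_j^-,u_j^+]$, and the sum there is at most $1$ in absolute value. This proves (E1).

Now put $f_i(\xi,\mathbf u)=k^{-1/2}[\phi_n(\xi,\mathbf u)-\phi_n(\xi,\mathbf u_n)]$, and let $b_n(\mathbf u)$ be the mean of the resulting sum (or $0$ where this is undefined). By (4), Lemma 2(ii) applies with $V=0$, so $\mathbb G_n(\mathbf u_n')-\mathbb G_n(\mathbf u_n)=o_{\mathbb P}(1)$ for non-random $\mathbf u_n'\in\Theta_{n,M}$. The envelope $2G_n/\sqrt k$ is handled by Lemma 2(iii). Corollary 1 gives the expansion.

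Finally, the quantities $(n/k)\mathbb E[\phi_n(\xi_0,\mathbf u_n)\phi_n(\xi_h,\mathbf u_n)]$ are bounded. Every subsequence has a further subsequence along which they converge for all $h$. Lemma 2(ii) then shows that $\mathbb G_n(\mathbf u_n)=O_{\mathbb P}(1)$. ∎

### A.4 Proof of Theorem 3

Choose $M$ and $C_1$ so that, for large $n$, the following event $\Omega$ has probability at least $1-\varepsilon/2$: the estimator $\widehat\theta_n$ is a zero of $\Psi_n$ in $\Theta=\Theta_{n,M}$, and $\Psi_n$ is $C_1k$-Lipschitz on $\Theta$. Let $\eta$ be the supremum in the statement, and define $\xi'$, $T'$ and $\Delta_J$ as before. Split the indices into two halves $H_1$ and $H_2$. The symmetry argument of Step 1 gives

$$\mathbb P(\|\Delta_{H_1}(\theta)\|>2x)\le4\eta\qquad\text{for }\theta\in\Theta.$$

Divide $H_2$ into groups of $q$ observations, with fewer than $q$ left over. Generate each group from $Q_n$ with probability $ck/n$, and from the residual law otherwise. Let $\mathcal G$ be generated by these choices, by $\xi'$, and by all observations outside the groups drawn from $Q_n$.

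The event $\Omega'\in\mathcal G$ that at least $ck/(4q)$ groups are drawn from $Q_n$ has probability tending to one. On $\Omega'$, (BC) shows that $\Psi_n(\theta)$ has a conditional density given $\mathcal G$ that is $O(k^{-d/2})$, uniformly in $\theta\in\Theta$.

Let $B$ be a dyadic cube of side $h$ meeting $\Theta$, and fix $\theta_B\in B\cap\Theta$. On $\Omega'$,

$$\mathbb P(\Omega,\ \widehat\theta_n\in B\mid\mathcal G)\le\mathbb P\big(|\Psi_n(\theta_B)|\le C_1k\sqrt d\,h\mid\mathcal G\big)\le C_2k^{d/2}h^d.$$

The conditional law of $\widehat\theta_n$, restricted to $\Omega$, is therefore at most $C_2k^{d/2}$ times Lebesgue measure. The process $\Delta_{H_1}$ is $\mathcal G$-measurable, so Fubini's theorem yields

$$\mathbb P\big(\Omega\cap\Omega',\ \|\Delta_{H_1}(\widehat\theta_n)\|>2x\big)\le C_2k^{d/2}\int_\Theta\mathbb P(\|\Delta_{H_1}(\theta)\|>2x)\,d\theta\le C_3\eta.$$

The same bound holds with the halves exchanged. As before, $\mathbb P(\Omega,\|T'(\widehat\theta_n)-b(\widehat\theta_n)\|>x)\le\eta$. The result follows from $T-b=\Delta_{H_1}+\Delta_{H_2}+(T'-b)$. ∎

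### A.5 Proofs of the results of Section 3

**Proof of Corollary 2.** We apply Theorem 2 with $d=1$, unit weights, response $|X_i|$ and

$$\phi_n(\xi_0,u)=[\phi(\xi_0/u)-\mu(u)]\mathbb 1_{\{|X_0|>u\}}.$$

Here $\Sigma_h=\mathbb P(|Y_{|h|}|>1)$, so $\Sigma\ge1$. By regular variation, $t_n=u_n'/u_n\to1$ for any $u_n'\in\Theta_{n,M}$. A constant multiple of $G_n+k/n$ is thus an envelope.

The exceedance events at $u_n$ and $u_n'$ differ with probability $o(k/n)$. For (4) it is therefore enough to show that

$$\mathbb E\big[\{\phi(\xi_0/(t_nu_n))-\phi(\xi_0/u_n)\}^2\,\big|\,|X_0|>u_n\big]\to0,$$

since this also gives $\mu(u_n')-\mu(u_n)\to0$. In case (a), this follows from the extended continuous mapping theorem. In case (b), the expression equals $\mathbb E\{\phi(\mathbf Y/t_n)-\phi(\mathbf Y)\}^2+o(1)$. Condition on $\mathbf Y/|Y_0|$. Since $|Y_0|$ has a density, mean-square continuity of dilations and dominated convergence show that the limit is zero.

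Finally, $\sqrt k(\widehat\mu_n(u)-\mu(u))$ equals $\mathbb G_n(u)$ divided by $k^{-1}\sum_i\mathbb 1_{\{|X_i|>u\}}$. This divisor is $1$ at $\widehat u$ and $1+o_{\mathbb P}(1)$ at $u_n$. ∎

**Proof of Corollary 3.** (i) Condition $\mathcal Q(\Sigma)$ holds with unit weights. For margin $j$, take

$$\phi_n^{(j)}(\xi_0,\mathbf u)=[\log(X_0^{(j)}/u_j)-\gamma_j]\mathbb 1_{\{X_0^{(j)}>u_j\}}.$$

Since $u_j/u_{n,j}\to1$ uniformly on $\Theta_{n,M}$, a constant multiple of $G_n+k/n$ is an envelope and (4) holds. The second-order condition and its uniform version (de Haan and Ferreira 2006, Theorem 2.3.9) give

$$\mathbb E\phi_n^{(j)}(\xi_0,\mathbf u)\sim\overline F_j(u_j)\,\frac{A_j(1/\overline F_j(u_j))}{1-\rho_j}\qquad\text{as }u_j\to\infty.$$

Hence $nk^{-1/2}\mathbb E\phi_n^{(j)}(\xi_0,\mathbf u)\to\lambda_j/(1-\rho_j)$ uniformly on $\Theta_{n,M}$. By Theorem 2, the randomly and non-randomly thresholded estimators, centred at $\gamma_j$ and multiplied by $\sqrt k$, both equal

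$$\mathbb G_n^{(j)}(\mathbf u_n)+\frac{\lambda_j}{1-\rho_j}+o_{\mathbb P}(1).$$

To compute the covariances, write $\log x=\int_1^\infty\mathbb 1_{\{x>t\}}\,dt/t$ for $x>1$, and put $R=R_{j,l,h}$. By Potter's bounds and dominated convergence, $(n/k)\mathbb E[\phi_n^{(j)}(\xi_0,\mathbf u_n)\phi_n^{(l)}(\xi_h,\mathbf u_n)]$ tends to

$$\gamma_j\gamma_l\Big[\int_0^1\!\!\int_0^1\frac{R(x,y)}{xy}\,dx\,dy-\int_0^1\frac{R(x,1)}x\,dx-\int_0^1\frac{R(1,y)}y\,dy+R(1,1)\Big].$$

Split the double integral along the diagonal and use the homogeneity of $R$. The three integrals cancel, as in the independent case treated by Stupfler (2019). Lemma 2(ii) completes the proof of (i).

(ii) First replace the order statistics in $\widehat\Sigma$ by non-random thresholds in $\Theta_{n,M}$. The mean of the resulting matrix tends to $\Sigma$, as in the proof of Lemma 2(ii). By Lemma 2(i), blocks in which the sum of $G_n$ exceeds $z$ contribute arbitrarily little in mean when $z$ is large. The other odd-numbered blocks, once replaced by independent copies, contribute a variance $O(z^2/k)$, and so do the even-numbered ones. The matrix therefore converges to $\Sigma$ in probability.

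Its entries are monotone in the thresholds. Enclosing $\widehat{\mathbf u}$ between $\mathbf u^-$ and $\mathbf u^+$ gives $\widehat\Sigma\xrightarrow{\mathbb P}\Sigma$. Both claims now follow from (i), the delta method and Cochran's theorem. ∎

**Proof of Corollary 4.** Fix $\alpha\in(2a,1/\gamma)$. For large $n$, the ratio in (6) lies in $[\alpha,2/\gamma]$ whenever $x\ge u_n/2$ and $w_n(z')>0$. These bounds are preserved by mixing over $z'$. It follows that $u/u_n=1+O(k^{-1/2})$ uniformly on $\Theta_{n,M}$. It also follows that the measure

$$\frac nk\,\mathbb P(w_0>0,\ X_0/u_n\in dx)$$

has a density at most $C'x^{-1-\alpha}$ on $(1/2,\infty)$. Together these facts give (3).

We have $\Sigma_h=0$ for $h\ne0$, and

$$\frac nk\,\mathbb E\psi_n^2(\xi_0,u_n)=\frac nk\,\mathbb E[w_0^2\mathbb 1_{\{X_0>u_n\}}]+O(p).$$

The first term on the right is at most $1$, and it is bounded away from zero by the Cauchy–Schwarz inequality. Every subsequence thus has a further subsequence along which $\mathcal Q(\Sigma)$ holds, and this suffices for the result.

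Take $\phi_n(\xi_0,u)=w_0[\phi(X_0/u)-\mu_n(u)]\mathbb 1_{\{X_0>u\}}$. The density bound shows that $\mu_n$ is bounded on $\Theta_{n,M}$. It also shows that $\mathcal S(G)$ holds, with $\ell=0$ and $s=\lceil\sqrt{n/k}\,\rceil$, for the envelope

$$G_n(\xi_0)=C''w_0\big[(X_0/u_n)^a\mathbb 1_{\{X_0>u_n/2\}}+p\big].$$

The functions $\phi\mathbb 1_{(1,\infty)}$ and $\mathbb 1_{(1,\infty)}$ belong to $L^2((0,\infty),x^{-1-\alpha}dx)$, on which dilations act continuously. Together with the density bound, this gives $\mu_n(u)-\mu_n(u_n)\to0$ uniformly on $\Theta_{n,M}$, and then (4).

Finally, $k^{-1}\sum_iw_i\mathbb 1_{\{X_i>u\}}\to1$ in probability at $u=u_n$. The same holds at $u=\widehat u$, where the sum equals $p\sum_iw_i+O(1)$. We conclude by Theorem 2, as in the proof of Corollary 2. ∎

**Proof of Corollary 5.** We apply Theorem 3 with $k=n$ and $\psi_n(\xi,\theta)=y(\xi)-\theta$, so that $\widehat\theta_n$ is the sample mean. Conditions (i) and (ii) are clear.

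Choose a Borel set that has positive probability under the law of $y(\xi_1)+\dots+y(\xi_q)$, is null for the singular part of that law, and on which the density of the absolutely continuous part is bounded. Let $Q_n$ be the law of $(\xi_1,\dots,\xi_q)$ given that the sum lies in this set. Then (iii) holds for small $c$.

It remains to use the inequality of Theorem 3 with $f_i(\xi,\theta)=n^{-1/2}[\phi(\xi,\Phi(\theta))-\phi(\xi,\vartheta_0)]$ and the centring $\sqrt n\,b(\Phi(\theta))$. ∎
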